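# Superlinear Convergence of an Inexact Quasi-Newton Method after Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known bounds for quasi-Newton methods on $n$ general nonlinear equations guarantee superlinear behavior only after about $n$ steps, unless the initial matrix is accurate in the Frobenius norm. We construct an inexact quasi-Newton method with random residuals and one function evaluation per step. With high probability, for every $k\ge2$ its $k$-th step multiplies the error by at most $O((\log^3 n\,\log k/k)^{1/2})$. The result is local, and assumes a Hölder condition at the solution. The initial matrix must have relative error at most $1/40$ in the $\ell_1$ or $\ell_\infty$ operator norm, or in an $\ell_p$ operator norm after taking absolute values of the entries. No sparsity is needed.

On the same class of problems, every deterministic method is in the worst case only linearly convergent for order $\sqrt n$ steps. For $k\le n/4-1$ no randomized method has a better worst case average factor than order $k^{-1/2}$, and in the $\ell_\infty$ norm a delay of some power of $\log n$ is unavoidable. We count function evaluations in exact arithmetic, and the constants are large.

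## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ with $n$ large, and suppose that

$$F(x)=0 \tag{1.1}$$

is to be solved from values of $F$ alone. Fix $1\le p\le\infty$, and write $\|\ \|$ for the $\ell_p$ norm and the corresponding operator norm. If $|A|$ is the matrix of absolute values of the entries of $A$, put

$$\|A\|_{\rm abs}\equiv\|\,|A|\,\|. \tag{1.2}$$

This norm is submultiplicative and $\|A\|\le\|A\|_{\rm abs}$, with equality when $p=1$ or $p=\infty$. Let a nonsingular matrix $B_0$ be given, and put $\|y\|_*=\|B_0y\|$ and $\delta=1/40$. Our assumptions are

A.1: $F(x^*)=0$, and $F$ is differentiable at $x^*$;

A.2: $\|I-F'(x^*)B_0^{-1}\|_{\rm abs}\le\delta$;

A.3: For some $\varepsilon>0$, some known $0<\alpha\le1$, and all $x$ with $\|x-x^*\|_*\le\varepsilon$,

$$\|F(x)-F'(x^*)(x-x^*)\|\le\delta\,(\|x-x^*\|_*/\varepsilon)^\alpha\,\|x-x^*\|_* .$$

Assumption A.3 holds if $\|(F'(x)-F'(x^*))B_0^{-1}\|\le\Lambda\|x-x^*\|_*^\alpha$ on this ball and $\Lambda\varepsilon^\alpha\le\delta$. The dimension does not appear in any of these conditions.

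Eisenstat and Steihaug [6], building on [2] and [4], analyze the following class of inexact quasi-Newton methods.

> FOR $k=0$ STEP 1 UNTIL Convergence DO
>
> $\qquad$ Choose any $s_k$ whose residual $r_k=B_ks_k+F(x_k)$ obeys
> $$\|r_k\|\le\theta_k\|F(x_k)\| \tag{1.3}$$
> $\qquad$ Put $x_{k+1}=x_k+s_k$ and select $B_{k+1}$.

They prove that least change secant updates keep their local Q-superlinear convergence when $\theta_k\to0$. Their motivation is large problems. For such problems one also needs to know how long it takes before the superlinear rate is seen, since $n$ evaluations are enough to form a finite difference Jacobian.

The known answers involve about $n$ steps. Gay [7] showed that Broyden's method converges $2n$-step quadratically. Rodomanov and Nesterov [17] obtained a rate of the form $(n\log\kappa/k)^{k/2}$ for BFGS, where $\kappa$ is the condition number. Greedy and random updates [13, 16] achieve rates up to $(1-1/n)^{k^2/2}$. Jin and Mokhtari [10] and Lin, Ye and Zhang [12] proved rates $(c/k)^{k/2}$, but they require the relative error of $B_0$ to be small in the Frobenius norm. Under A.2 that error can be of order $\sqrt n$. In Hilbert space the corresponding requirement is compactness of the initial error [8]. A sparse Jacobian can be estimated from few evaluations [3], but A.2 allows dense Jacobians.

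We show that the freedom in (1.3) can be used to reduce the delay to $O(\log^3n)$ steps. Under A.1 to A.3, and from any $x_0$ with $\|x_0-x^*\|_*\le\varepsilon$, a method with random residuals satisfies with high probability

$$\|x_{k+1}-x^*\|_*\le c\left(\frac{\log^3(2n)\,\log(k+2)}{\alpha\,(k+1)}\right)^{1/2}\|x_k-x^*\|_*\quad\text{for all }k\ge0. \tag{1.4}$$

Here and below $c$ denotes an absolute constant, not always the same. The method does not try to approximate $F'(x^*)$ in norm. It builds about $\log_2n$ matrices, each fitted to the errors left by the preceding ones, and uses them in rotation.

Section 2 contains the estimate for one such matrix, and Section 3 defines the method and proves (1.4). In Section 4 we show that randomization is necessary, that the power of $k$ is optimal, and that neither the absolute values in A.2 nor the dependence on $n$ can be dropped. Section 5 replaces $1/40$ by any number less than one, at the price of a fixed number of evaluations per step.

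## 2. Least Change Updates from Random Secant Pairs

The substitution $x\to B_0x$ leaves residuals unchanged and turns $\|\ \|_*$ into $\|\ \|$. We therefore take $B_0=I$ from now on, and write $J=F'(x^*)$. For a matrix $B$ with $\|B-I\|_{\rm abs}\le\delta$ define

$$R(B)\equiv I-B^{-1}J=B^{-1}(B-J).$$

The Neumann series and A.2 give

$$\|B^{-1}\|_{\rm abs}\le\tfrac{40}{39},\qquad\|R(B)\|_{\rm abs}\le\tfrac{2}{39}. \tag{2.1}$$

Given finitely many pairs $(s,y)$ and a tolerance $\tau>0$, a *least change matrix* is any solution $C$ of the convex problem

$$\min\{\|C-I\|_{\rm abs}:\ \|Cs-y\|\le\tau\|s\|\text{ for each pair}\}. \tag{2.2}$$

For $p=\infty$ it can be found by solving one linear program for each row.

**Lemma 2.1:** Suppose that $\|Js-y\|\le\tau\|s\|$ for each pair. Then (2.2) has a solution, and every solution satisfies $\|C-I\|_{\rm abs}\le\delta$ and, for each pair,

$$\|(C-J)s\|\le2\tau\|s\|,\qquad\|R(C)s\|\le3\tau\|s\|.$$

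**Proof:** The feasible set is closed and contains $J$. This gives existence and the first bound. The other two follow from the triangle inequality and (2.1). Q.E.D.

For an $n$ by $n$ matrix $M$, let $\sigma(M)\in\mathbf R^n$ be the vector of Euclidean lengths of its rows. With $\mathbf 1=(1,\dots,1)^T$, put

$$\langle M\rangle\equiv\|\sigma(M)\|/\|\mathbf 1\|.$$

Then $\langle I\rangle=1$. We have $|Mx|\le\|x\|_2\,\sigma(M)$ componentwise, and $\|\mathbf 1\|\,\|x\|_2\le n^{\max\{1/p,1/2\}}\|x\|$. Hence

$$\|M\|\le n\,\langle M\rangle. \tag{2.3}$$

The next lemma says that a bounded matrix $R$ which nearly annihilates a few random vectors $Mz$ makes $\langle RM\rangle$ small. The scalar estimate (2.5) in its proof is a form of the low $M^*$ estimate [15]. We derive it by the small ball method of Koltchinskii and Mendelson [11]; see also Tropp [18].

**Lemma 2.2:** Fix $M$, and let $z_1,\dots,z_N$ be independent and uniformly distributed on $\{-1,1\}^n$. Put $\eta=23\,(\log(2n)/N)^{1/2}$. With probability at least $1-e^{-N/32}$, all $n$ by $n$ matrices $R$ satisfy

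$$\langle RM\rangle\le\eta\,\|R\|_{\rm abs}\langle M\rangle+16\max_l\frac{\|RMz_l\|}{\|z_l\|}. \tag{2.4}$$

**Proof:** We show that with the stated probability

$$\|M^Tw\|_2\le\eta\,|w|^T\sigma(M)+\frac{16}{N}\sum_{l=1}^N|w^TMz_l|\quad\text{for all }w\in\mathbf R^n. \tag{2.5}$$

Applying (2.5) to the rows of $R$ gives the componentwise inequality

$$\sigma(RM)\le\eta\,|R|\,\sigma(M)+\frac{16}N\sum_l|RMz_l|.$$

Then (2.4) follows by taking norms, because $\|z_l\|=\|\mathbf 1\|$.

By homogeneity, (2.5) holds provided that $N^{-1}\sum_l|a^Tz_l|\ge1/16$ for every $a$ in

$$T=\{M^Tw:\ \|M^Tw\|_2=1,\ |w|^T\sigma(M)\le1/\eta\}.$$

We may assume that $T$ is not empty. Let $\psi(u)=\min\{|u|,1\}$, so that $\psi(u)\ge|u|-u^2/4$. For $a\in T$ the variable $X=a^Tz_1$ has $EX^2=1$ and $EX^4\le3$. Hölder's inequality gives $E|X|\ge1/\sqrt3$, and so

$$E\psi(a^Tz_1)\ge\frac1{\sqrt3}-\frac14>\frac5{16}. \tag{2.6}$$

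Put

$$Z=\sup_{a\in T}\Big\{E\psi(a^Tz_1)-\frac1N\sum_l\psi(a^Tz_l)\Big\},$$

and let $\epsilon_1,\dots,\epsilon_N$ be further independent random signs. Since $\psi$ is 1-Lipschitz, the symmetrization and contraction inequalities [1, Chapter 11] give

$$EZ\le2E\sup_{a\in T}\frac1N\sum_l\epsilon_l\psi(a^Tz_l)\le2E\sup_{a\in T}a^T\bar z,\qquad\bar z=\frac1N\sum_l\epsilon_lz_l .$$

Let $\mu_i$ be the nonzero rows of $M$, scaled to Euclidean length one. For $a\in T$ we have $a^T\bar z\le\eta^{-1}\max_i|\mu_i^T\bar z|$. Each of the at most $2n$ variables $\pm\mu_i^T\bar z$ is sub-Gaussian with variance factor $1/N$. Therefore

$$EZ\le\frac2\eta\Big(\frac{2\log(2n)}N\Big)^{1/2}\le\frac18 .$$

Changing one $z_l$ changes $Z$ by at most $1/N$. By the bounded differences inequality [1, Chapter 6], the event $Z>EZ+1/8$ has probability at most $e^{-2N/64}$. Outside this event, (2.6) gives $N^{-1}\sum_l|a^Tz_l|\ge5/16-1/4=1/16$ for all $a\in T$. Q.E.D.

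One application of Lemma 2.2 says little about operator norms, because of the factor $n$ in (2.3). But the lemma can be applied again with $RM$ in place of $M$ and with new random vectors, and the factor $n$ is paid only once for the whole product. After $\log_2n$ applications it costs a factor of two per matrix. The use of a new sample for each factor resembles the golfing scheme of Gross [9].

## 3. Local and Superlinear Convergence

To use Lemma 2.2, the iteration must produce the required secant pairs while still reducing the error at every step. We choose the residuals so that $x_k-x^*$ is very close to $h_kv$, where $v$ is a fixed unit vector and $h_k$ is a known scalar. The random perturbations are much smaller than $h_k$, so they do not disturb the rate.

The method runs in stages $g=3,4,\dots$. Let $m=\lceil\log_2n\rceil+5$. The parameters of stage $g$ are

$$t=2^{-g},\qquad\beta=t^m,\qquad N=\lceil100\,m\,4^g/\alpha\rceil, \tag{3.1}$$

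and the tolerance in (2.2) is $\tau=\beta^{12}$. Note that $\beta\le8^{-m}\le2^{-15}$. The *pair* of two iterates $x_i,x_f$ is $(x_i-x_f,\ F(x_i)-F(x_f))$. The index $k$ increases by one whenever a new iterate is formed. We use two procedures.

> MOVE$(B,\zeta)$: Find $\bar s$ with $\|B\bar s+F(x_k)\|\le\beta^{12}\|F(x_k)\|$. Put $B_k=B$ and
> $$h_{k+1}=t\,h_k,\qquad x_{k+1}=x_k+\bar s+h_{k+1}(v+\zeta). \tag{3.2}$$
>
> SETTLE: Perform the cycle MOVE$(A_1,0),\dots,$ MOVE$(A_m,0)$ a total of $4g$ times.

The starting phase uses the parameters for $g=3$.

> Take $K=\lceil9m/\alpha\rceil+1$ steps $x_{k+1}=x_k-F(x_k)$ with $B_k=I$, stopping if a zero of $F$ is reached.
>
> Put $v=(x_{K-1}-x_K)/\|x_{K-1}-x_K\|$ and $h_K=\|F(x_K)\|$.
>
> Let $A_1=\dots=A_m$ be a least change matrix for the pair of $x_{K-1},x_K$.
>
> Perform MOVE$(A_1,0)$ a total of $10m$ times.

The method then continues as follows.

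> FOR $g=3$ STEP 1 UNTIL Convergence DO
>
> $\quad$ Put $B_k=A_1$, take the step
> $$h_{k+1}=t\,h_k,\qquad x_{k+1}=x_k-(h_k-h_{k+1})v, \tag{3.3}$$
> $\quad$ record its pair, and SETTLE
>
> $\quad$ FOR $j=1$ STEP 1 UNTIL $m$ DO
>
> $\qquad$ FOR $l=1$ STEP 1 UNTIL $N$ DO
>
> $\qquad\quad$ Draw a new $z_l$ uniformly from $\{-1,1\}^n$ and MOVE$(A_1,\beta^3z_l/\|z_l\|)$
>
> $\qquad\quad$ MOVE$(C_1,0),\dots,$ MOVE$(C_{j-1},0)$
>
> $\qquad\quad$ SETTLE, and record the pair of the iterates just before and just after it
>
> $\qquad$ Let $C_j$ be a least change matrix for these $N$ pairs and the pair from (3.3)
>
> $\quad$ Replace $A_1,\dots,A_m$ by $C_1,\dots,C_m$.

The function $F$ is evaluated only at the iterates.

For the analysis put $e_k=x_k-x^*$, $\phi_k=F(x_k)-Je_k$ and $\omega_k=\delta(\|e_k\|/\varepsilon)^\alpha$. When $\|e_k\|\le\varepsilon$, A.2 and A.3 give

$$\|\phi_k\|\le\omega_k\|e_k\|,\qquad\tfrac{19}{20}\|e_k\|\le\|F(x_k)\|\le\tfrac{21}{20}\|e_k\|. \tag{3.4}$$

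For $k\ge K$ define the deviation $d_k=e_k/h_k-v$. Relative to the current stage, we call $x_k$ *regular* if

$$\omega_k\le\beta^{12}/3\quad\text{and}\quad h_k/2\le\|e_k\|\le3h_k/2,$$

and we call $B$ *admissible* if $\|B-I\|_{\rm abs}\le\delta$ and $\|(B-J)v\|\le\beta^8$.

Two observations will be used repeatedly. First, if $x_k$ is regular and $\|d_{k+1}\|\le1/2$, then

$$\|e_{k+1}\|\le3t\,\|e_k\|\quad\text{and }x_{k+1}\text{ is regular}. \tag{3.5}$$

Second, if $\omega_i\le\beta^{12}/3$ and $\|e_f\|\le\|e_i\|/2$, then the pair $(s,y)$ of $x_i,x_f$ satisfies

$$\|Js-y\|\le\omega_i(\|e_i\|+\|e_f\|)\le3\omega_i\|s\|\le\beta^{12}\|s\|, \tag{3.6}$$

which is the hypothesis of Lemma 2.1.

**Lemma 3.1:** Let $x_k$ be regular, and let all matrices used below be admissible.

(i) If $\|\zeta\|\le\beta^3$, then MOVE$(B,\zeta)$ satisfies (1.3) with $\theta_k=3t$, and

$$\|t(d_{k+1}-\zeta)-R(B)d_k\|\le\beta^7. \tag{3.7}$$

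(ii) If $\|d_k\|\le2\beta^2$ and $i\le m$ moves are made with $\zeta=0$, then (3.5) holds at each of them, and

$$\|t^id_{k+i}-R(B_{k+i-1})\cdots R(B_k)d_k\|\le2\beta^7. \tag{3.8}$$

(iii) If $\|d_k\|\le2\beta^2$ and

$$\|R(A_m)\cdots R(A_1)\|\le(t/2)^m, \tag{3.9}$$

then (3.5) holds throughout SETTLE, and the final deviation has norm at most $5\beta^6$.

**Proof:** Let $\bar r=B\bar s+F(x_k)$. The residual of the step (3.2) is $r_k=\bar r+th_kB(v+\zeta)$. By (3.4), $\|F(x_k)\|\ge19h_k/40$. Hence

$$\|r_k\|/\|F(x_k)\|\le\beta^{12}+\tfrac{41}{19}(1+\beta^3)\,t\le3t .$$

Also $e_k+\bar s=R(B)e_k+B^{-1}(\bar r-\phi_k)$. Dividing by $h_k$,

$$t(d_{k+1}-\zeta)-R(B)d_k=R(B)v+B^{-1}(\bar r-\phi_k)/h_k .$$

By (2.1) and (3.4) the right side has norm at most $2\beta^8+3\beta^{12}\le\beta^7$. This proves (i).

For (ii), use (3.7) and $\|R(B)\|\le1$. By induction on $i$, the left side of (3.8) is at most $(1+t+\dots+t^{i-1})\beta^7$. Thus $\|d_{k+i}\|\le\beta^{-1}(2\beta^2+2\beta^7)\le1/2$, so (3.5) applies and the induction continues.

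For (iii), (3.8) and (3.9) show that one cycle gives

$$\|d_{k+m}\|\le2^{-m}\|d_k\|+2\beta^6\le2\beta^2 .$$

Hence (ii) applies to every cycle. Since $2^{-4gm}=\beta^4$, the deviation after $4g$ cycles is at most $2\beta^6+2\beta^6/(1-2^{-m})\le5\beta^6$. Q.E.D.

We now combine Lemmas 2.2 and 3.1 to show that each stage prepares the next.

**Lemma 3.2:** Suppose that stage $g$ begins at a regular iterate $x_k$ with $\|d_k\|\le\beta^3$, and that $A_1,\dots,A_m$ are admissible and satisfy (3.9). Then, whatever signs are drawn, the stage is well defined, and each of its steps satisfies (3.5) and (1.3) with $\theta_k=3t$. Given the past, the same hypotheses hold at the beginning of stage $g+1$ with probability at least $1-me^{-N/32}$.

**Proof:** The residual of (3.3) is

$$r_k=h_k\,[\,tA_1v+(J-A_1)v+Jd_k\,]+\phi_k .$$

Its norm is at most $h_k(\frac{41}{40}t+\beta^8+2\beta^3+\beta^{12})\le\frac54th_k\le3t\|F(x_k)\|$. The new deviation is $d_k/t$, of norm at most $\beta^2$. So (3.5) holds, and by Lemma 3.1(iii) the following SETTLE ends with a deviation of norm at most $5\beta^6$.

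Put $P_0=I$ and $P_j=R(C_j)P_{j-1}$. Assume that $C_1,\dots,C_{j-1}$ are admissible. Consider one pass through the innermost loop, starting at a regular iterate with deviation at most $5\beta^6$, and let $\zeta=\beta^3z_l/\|z_l\|$. By (3.7), the deviation after the first move is within $6\beta^6/t\le\beta^5$ of $\zeta$. So (3.5) holds for this move, and Lemma 3.1(ii) applies to the next $j-1$ moves. If they end at $x_i$, then

$$\|t^{j-1}d_i-P_{j-1}\zeta\|\le\beta^5+2\beta^7\le2\beta^5. \tag{3.10}$$

In particular $\|d_i\|\le\beta^{-1}(\beta^3+2\beta^5)\le2\beta^2$. Therefore SETTLE ends at a regular iterate $x_f$ with $\|d_f\|\le5\beta^6$, and the same argument applies to the next pass.

All recorded pairs satisfy (3.6), so Lemma 2.1 applies to $C_j$. The step (3.3) is parallel to $v$. Hence

$$\|(C_j-J)v\|\le2\beta^{12},\qquad\|R(C_j)v\|\le3\beta^{12}, \tag{3.11}$$

and $C_j$ is admissible. Induction on $j$ proves the first assertion.

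For the pass considered above, put $s=x_i-x_f$. Then

$$d_i=(s+e_f)/h_i-v,\qquad\|e_f\|\le\tfrac32\beta^{4g}h_i\le\tfrac32\beta^{12}h_i,\qquad\|s\|\le2h_i .$$

Lemma 2.1 and (3.11) give $\|R(C_j)d_i\|\le11\beta^{12}$. From (3.10) and (2.1),

$$\|P_j\zeta\|\le11\beta^{12}+\tfrac4{39}\beta^5\le\beta^5 .$$

Thus $\|P_jz_l\|\le\beta^2\|z_l\|$ for $l=1,\dots,N$.

The matrix $P_{j-1}$ is determined before these $z_l$ are drawn, so Lemma 2.2 applies conditionally with $M=P_{j-1}$. Its conclusion holds for all $R$ at once, and in particular for $R(C_j)$. By (2.1) and (3.1),

$$\eta\,\|R(C_j)\|_{\rm abs}\le\tfrac{46}{39}(m/N)^{1/2}\le t/8 .$$

Hence, with probability at least $1-me^{-N/32}$,

$$\langle P_j\rangle\le(t/8)\langle P_{j-1}\rangle+16\beta^2,\qquad1\le j\le m .$$

On this event $\langle P_m\rangle\le8^{-m}\beta+17\beta^2\le18\cdot8^{-m}\beta$. Since $n\le2^m/32$, (2.3) gives $\|P_m\|\le(t/4)^m$. This is (3.9) for stage $g+1$.

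It remains to check the other hypotheses for the new parameter $\beta_+=2^{-m}\beta$. Since $g\ge3$ we have $\beta\le\beta_+^{3/4}$. So $2\beta^{12}\le\beta_+^8$, and the $C_j$ remain admissible by (3.11). The last deviation is at most $5\beta^6\le\beta_+^3$. Finally, the stage has more than $12m/\alpha$ steps, each of which at least halves the error. So $\omega_k$ has decreased by a factor of at least $2^{12m}$, and the last iterate is regular for stage $g+1$. Q.E.D.

**Theorem 3.3:** Assume A.1 to A.3, and let $\|x_0-x^*\|_*\le\varepsilon$. Put $\theta_k=3/8$ in the starting phase and $\theta_k=3\cdot2^{-g}$ in stage $g$. With probability at least $1-(2n)^{-100}$ the method is well defined, and every step satisfies (1.3) and

$$\|x_{k+1}-x^*\|_*\le\theta_k\,\|x_k-x^*\|_* . \tag{3.12}$$

The forcing sequence satisfies

$$\theta_k\le c\left(\frac{\log^3(2n)\,\log(k+2)}{\alpha\,(k+1)}\right)^{1/2}, \tag{3.13}$$

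and for each $0<\lambda<1$,

$$\theta_k\le\lambda\quad\text{whenever}\quad k\ge c\,\alpha^{-1}\lambda^{-2}\log(2/\lambda)\,\log^3(2n). \tag{3.14}$$

In particular, on this event $\{x_k\}$ either stops at $x^*$ or converges to it Q-superlinearly.

**Proof:** We first treat the starting phase, where $t=1/8$ and $\beta=2^{-3m}$. The first $K$ steps have zero residual, and $\|e_{k+1}\|\le2\delta\|e_k\|\le\|e_k\|/16$. By (3.4) the method can stop only at $x^*$. If it does not stop, then $\omega_{K-1}\le\delta\,2^{-36m}\le\beta^{12}/3$. By (3.6) and Lemma 2.1, $A_1$ is admissible. Condition (3.9) holds because $2/39\le t/2$.

By (3.4), $x_K$ is regular and $\|e_K\|\le\frac{20}{19}h_K$. From (3.7),

$$\|d_{K+1}\|\le8\left(\tfrac2{39}\cdot\tfrac{20}{19}+\|R(A_1)v\|+\beta^7\right)\le\tfrac12 .$$

For the remaining moves, (3.7) gives $\|d_{k+1}\|\le\|d_k\|/2+8\beta^7$. Thus (3.5) holds for all $10m$ moves, and (1.3) holds by Lemma 3.1(i). The final deviation is at most $2^{-10m}+16\beta^7\le\beta^3$.

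The hypotheses of Lemma 3.2 therefore hold for $g=3$. The probability that they fail at some later stage is at most

$$\sum_{g\ge3}m\exp(-100\,m\,4^g/32)\le2m\,e^{-200m}\le(2n)^{-100}.$$

This proves (1.3) and (3.12).

Stage $g$ has at least $4^g$ and at most $(mN+1)(4g+1)m$ steps. Count the starting phase as part of stage 3. If step $k$ belongs to stage $g$, then

$$k+1\le c\,m^3g\,4^g/\alpha,\qquad g\le c\log(k+2).$$

These two inequalities give (3.13). If $\theta_k>\lambda$ then $2^g<3/\lambda$, and the first inequality gives (3.14). Q.E.D.

Multiplying the bounds (3.12) and using $k!\ge(k/e)^k$, we obtain the following.

**Corollary 3.4:** On the event in Theorem 3.3, for all $k\ge1$,

$$\|x_k-x^*\|_*\le\left(\frac{c\,\log^3(2n)\,\log(k+1)}{\alpha\,k}\right)^{k/2}\|x_0-x^*\|_* . \tag{3.15}$$

The bound (3.15) has the same form as those in [10, 12, 17], with logarithms in place of the dimension or of the squared Frobenius error of $B_0$.

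The gain is in function evaluations only. The residuals are prescribed by (3.2) and (3.3), rather than left by a truncated solver. Each $\bar s$ can be found with $O(gm)$ products with $B_k$ by the Neumann series, but the problems (2.2) must also be solved. We make no claim of practical efficiency or of stability under rounding.

## 4. Limits on the Rate of Convergence

In this section a *method* is any measurable rule which starts at $x_0=0$ and chooses $x_k$ from $F(x_0),\dots,F(x_{k-1})$. A randomized method may also use a random seed. Every evaluation counts as a step. We let $\delta$ be any number in $(0,1/2]$, take $k\ge1$, and consider affine maps

$$F(x)=x-Gx-b. \tag{4.1}$$

When $\|G\|_{\rm abs}\le1/40$ these satisfy A.1 to A.3 with $B_0=I$ and any $\varepsilon$. Recall that $\|G\|_{\rm abs}\le\delta$ for every $p$ if all row sums and column sums of $|G|$ are at most $\delta$.

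**Lemma 4.1:** If $S\subset\mathbf R^d$ is a subspace of dimension at most $d/2$, there is a vector $u\perp S$ with $\|u\|_\infty\le1$ and $\|u\|_2^2\ge d/2$.

**Proof:** Let $u$ be an extreme point of $[-1,1]^d\cap S^\perp$. If more than $\dim S$ of its coordinates were in $(-1,1)$, some nonzero vector of $S^\perp$ would be supported on them, and $u$ would not be extreme. Q.E.D.

The first bound uses the resisting oracle technique of Nemirovsky and Yudin [14].

**Theorem 4.2:** Let $n\ge2k(k+1)$. For every deterministic method there is a map (4.1) with $\|G\|_{\rm abs}\le\delta$ for which

$$\|x_k-x^*\|\ge\tfrac14(\delta/2)^k\,\|x_0-x^*\|.$$

**Proof:** Select $k+1$ disjoint blocks of $d=2k$ coordinates. Let $b=u_1$ be the indicator vector of the first block. For $1\le j\le k$, once $x_j$ has been chosen, use Lemma 4.1 to choose $u_{j+1}$ supported on block $j+1$ and orthogonal to $x_1,\dots,x_j$. Put

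$$G=\frac\delta2\sum_{j=1}^k\frac{u_{j+1}u_j^T}{\|u_j\|_2^2}.$$

Since $u_j^Tx_i=0$ for $j>i$, the value $F(x_i)$ involves only $u_1,\dots,u_{i+1}$. So the construction is consistent. Each row and column of $G$ has at most $d$ nonzero entries, each at most $\delta/d$ in absolute value. Hence $\|G\|_{\rm abs}\le\delta$.

The solution is $x^*=\sum_{j=0}^k(\delta/2)^ju_{j+1}$, and $\|x^*\|\le2d^{1/p}$. By Hölder's inequality,

$$d^{1-1/p}\|x^*-x_k\|\ge u_{k+1}^T(x^*-x_k)\ge(\delta/2)^k\,d/2 ,$$

and the result follows. Q.E.D.

Theorem 4.2 covers every quasi-Newton method that uses only values of $F$, exact solves and a deterministic update, whatever its memory or cost.

For randomized methods we choose $G$ at random and prove the bound for each fixed seed. Fubini's theorem then supplies a fixed $G$. The next proof uses a random orthogonal matrix, as Dereziński, Epperly and Meyer [5] do for linear systems in the Euclidean norm. Part (ii) is in the spirit of [5, 14], and is included to explain the absolute values in A.2.

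**Theorem 4.3:** Let $n\ge4k+4$, and consider any randomized method.

(i) There is a map (4.1) with $\|G\|_{\rm abs}\le\delta$ for which, with probability at least $1/2$,

$$\|x_k-x^*\|\ge\Big(\frac{\delta}{81\sqrt k}\Big)^k\|x_0-x^*\|.$$

(ii) There is a map (4.1) with $\|G\|_2\le\delta$ for which, with probability at least $1/2$,

$$\|x_k-x^*\|_2\ge\tfrac13(\delta/3)^k\|x_0-x^*\|_2 .$$

**Proof:** Let $d=4k+4$ and $0<a\le1/2$. On the first $d$ coordinates let $G=aU$, where $U$ is a Haar distributed orthogonal matrix, and let $b$ be a coordinate vector. Extend both by zero. The other coordinates carry no information and can only increase the error, so we work in $\mathbf R^d$.

As the method proceeds, choose nested subspaces $S_i$ of dimension $i$ containing $x_1,\dots,x_i$, and reveal $U$ on $S_i$. Put $W_i=(I-aU)S_i$, and let $\rho_i$ be the Euclidean distance from $b$ to $W_i$. Then $\rho_0=1$ and $\|F(x_k)\|_2\ge\rho_k$.

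Fix $i<k$. Let $q$ be a Euclidean unit vector in $S_{i+1}\cap S_i^\perp$, and put $w=(I-aU)q$. Let $\Pi$ be the orthogonal projection onto

$$Y=(S_{i+1}+US_i+\mathbf Rb)^\perp,\qquad\dim Y\ge2k+4 .$$

Let $\tilde b$ and $\tilde w$ be the projections of $b$ and $w$ onto $W_i^\perp$. Since $\Pi\tilde b=0$ and $\Pi\tilde w=-a\Pi Uq$,

$$\rho_{i+1}=\rho_i\,\frac{\operatorname{dist}(\tilde w,\mathbf R\tilde b)}{\|\tilde w\|_2}\ge\rho_i\,\frac a{1+a}\,\|\Pi Uq\|_2 .$$

Given $U$ on $S_i$, the vector $Uq$ is uniform on the unit sphere of $(US_i)^\perp$, by invariance of Haar measure (see [5, Theorem 3.1]). This space contains $Y$. Hence $X_i=\|\Pi Uq\|_2^2$ has a conditional beta distribution, and the conditional mean of $X_i^{-1}$ is

$$(d-i-2)/(\dim Y-2)\le2 .$$

So $E\prod_{i<k}X_i^{-1}\le2^k$. By Markov's inequality, $\prod_{i<k}X_i\ge4^{-k}$ with probability at least $1/2$, and then $\rho_k\ge(a/3)^k$. Since $\|I-aU\|_2\le3/2$ and $\|x^*\|_2\le2$,

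$$\|x_k-x^*\|_2\ge\tfrac13(a/3)^k\|x^*\|_2 .$$

Taking $a=\delta$ proves (ii). For (i) take $a=\delta/\sqrt d$, so that the row and column sums of $|G|$ are at most $\delta$. Passing to the $\ell_p$ norm loses at most a factor $\sqrt d$ in the ratio of the errors. Since $3\sqrt d\le9\sqrt k\le9^k$, (i) follows. Q.E.D.

Thus, for $k\le n/4-1$ and fixed $\alpha$, (3.15) is optimal apart from the constant and the logarithms inside the parentheses. The last theorem of this section shows that some power of $\log n$ must remain.

**Theorem 4.4:** Let $p=\infty$ and $\log_2n\ge54k^3$. For every randomized method there is a map (4.1) with $\|G\|_\infty\le\delta$ for which, with probability at least $1/2$,

$$\|x_k-x^*\|_\infty\ge(\delta/4)^k\|x_0-x^*\|_\infty .$$

**Proof:** Put $d=5k$ and $\pi=4^{-d^2}$. We take the direct sum of $\pi^{-k}$ independent copies of the following system, extending $G$ and $b$ by zero. This is possible because $\pi^{-k}(k+1)d\le2^{54k^3}$.

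A copy has $k+1$ blocks of $d$ coordinates. The vector $b$ equals $\mathbf 1$ on the first block and zero on the others. For $1\le j\le k$, $G$ maps block $j$ to block $j+1$ by $(\delta/\sqrt d)H_j$. The rows of the matrices $H_j$ are independent and uniform on the Euclidean unit sphere. Then $\|G\|_\infty\le\delta$. The blocks of the solution are $y_1=\mathbf 1$ and $y_{j+1}=(\delta/\sqrt d)H_jy_j$, so $\|x^*\|_\infty=1$.

For block $l$ of each copy, choose nested subspaces $S_l^j$ of dimension $j$ containing the corresponding parts of $x_1,\dots,x_j$. After $x_j$ is chosen, reveal $H_1,\dots,H_j$ completely, and reveal $H_l$ on $S_l^j$ for $l>j$. This determines $F(x_j)$. By rotational invariance, the unrevealed components of all rows are conditionally independent, and each is uniform on a sphere of known radius in $(S_l^j)^\perp$.

Call a copy *alive* at time $j$ if

(a) the Euclidean distance from $y_{j+1}$ to $S_{j+1}^j$ is at least $(\delta/4)^j\sqrt d$;

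(b) for $l>j$, the projection of each row of $H_l$ onto $S_l^j$ has squared length at most $j/(2k)$.

All copies are alive at time 0. Suppose that a copy is alive at time $j-1$ and that $x_j$ has been chosen. Write $y_j=y'+\rho q$, where $y'\in S_j^{j-1}$, $q$ is a Euclidean unit vector orthogonal to $S_j^{j-1}$, and $\rho\ge(\delta/4)^{j-1}\sqrt d$. Take $u\perp S_{j+1}^j$ from Lemma 4.1. The vector $H_jy'$ is already known, so we may choose the sign of $u$ to make $u^TH_jy'\ge0$.

By (b), the unrevealed component of each row of $H_j$ has length at least $1/\sqrt2$. A unit sphere in dimension at most $d$ is covered by $3^d$ caps of Euclidean radius one. So the cap $\{w:w^Tq\ge1/2\}$ has measure at least $3^{-d}$. Hence, with conditional probability at least $3^{-d^2}$,

$$u_i(H_jq)_i\ge|u_i|/(2\sqrt2)\quad\text{for all }i .$$

In that case, since $\|u\|_1\ge\|u\|_2^2\ge d/2$,

$$\frac{u^Ty_{j+1}}{\|u\|_2}\ge\frac{\rho\,\delta\,\|u\|_2}{2\sqrt{2d}}\ge\frac{\rho\,\delta}4 ,$$

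which gives (a) at time $j$.

There are at most $kd$ rows in the later matrices $H_l$. For each of them the newly revealed coordinate has conditional mean square at most $1/(4k)$. Its square is therefore at most $1/(2k)$ with probability at least $1/2$.

So the copy stays alive with conditional probability at least $3^{-d^2}2^{-kd}\ge\pi$, independently of the other copies. By induction on $j$, the number of copies alive at time $k$ stochastically dominates a binomial variable with $\pi^{-k}$ trials and success probability $\pi^k$. It is positive with probability at least $1-1/e$. In a copy alive at time $k$, the last block of $x_k$ lies in $S_{k+1}^k$, and (a) gives the result. Q.E.D.

To compare these results, fix $\alpha=1$, $\delta=1/40$ and a factor $\lambda<1/320$. Ask from which step onward a method can guarantee $\|x_k-x^*\|\le\lambda^k\|x_0-x^*\|$ with probability greater than $1/2$. By (3.14) applied to $\lambda^2$, the method of Section 3 needs $O(\log^3n)$ steps. Every deterministic method needs at least order $\sqrt n$ steps. For $p=\infty$ every randomized method needs at least order $(\log n)^{1/3}$ steps. We do not know the best power of $\log n$.

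## 5. Applications: Contractions and Sparse Jacobians

The linear convergence theorem of Eisenstat and Steihaug [6, Theorem 2.2] allows a reference matrix with any relative error $r^*<1$. For $p=1$ and $p=\infty$, the first hypothesis below is exactly their condition, with $B_0$ as the reference matrix. We keep the normalization $B_0=I$.

**Corollary 5.1:** Assume A.1. Suppose that $\|I-J\|_{\rm abs}\le r^*<1$ and

$$\|F(x)-J(x-x^*)\|\le\Lambda\|x-x^*\|^{1+\alpha}\quad\text{for }\|x-x^*\|\le\varepsilon .$$

Choose an integer $\nu\ge1$ with $(r^*)^\nu\le1/40$, and suppose that $\Lambda\varepsilon^\alpha\le\min\{1-r^*,\,1/(40\nu)\}$. Put $\Phi(x)=x-F(x)$, and let $\Phi^\nu$ be its $\nu$-th iterate. Then Theorem 3.3 applies to

$$\tilde F(x)=x-\Phi^\nu(x),$$

and each step uses $\nu$ evaluations of $F$.

**Proof:** Let $G=I-J$. On the ball, $\|\Phi(x)-x^*\|\le(r^*+\Lambda\varepsilon^\alpha)\|x-x^*\|\le\|x-x^*\|$. Since $\|G\|\le1$, induction gives

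$$\|\Phi^\nu(x)-x^*-G^\nu(x-x^*)\|\le\nu\Lambda\|x-x^*\|^{1+\alpha}.$$

So $\tilde F'(x^*)=I-G^\nu$, and $\tilde F$ satisfies A.1 and A.3. Assumption A.2 follows from $\|G^\nu\|_{\rm abs}\le(r^*)^\nu$. Q.E.D.

An example is the smoothed Bellman equation $x=\Phi(x)$, where

$$\Phi_i(x)=\log\sum_a\exp(b_{ia}+\gamma\,p_{ia}^Tx),$$

the sum is finite, the $p_{ia}$ are probability vectors, and $0<\gamma<1$. Here $\Phi'$ is $\gamma$ times a stochastic matrix. The second derivative of $\Phi_i$ in a direction $e$ is a variance of numbers bounded by $\|e\|_\infty$. So the corollary holds with $p=\infty$, $r^*=\gamma$, $\alpha=1$ and $\Lambda=1/2$. Both $\varepsilon$ and $\nu$ depend only on $\gamma$, however many states there are and however dense the transitions.

Finally, suppose that $p=2$ and that $G=I-J$ has at most $s$ nonzero entries in each row. The Cauchy-Schwarz inequality gives

$$\|\,|G|x\|_2^2\le s\sum_{i,j}G_{ij}^2x_j^2\le s\,\|G\|_2^2\,\|x\|_2^2 .$$

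Hence A.2 holds when $\|G\|_2\le1/(40\sqrt s)$, and under A.1 and A.3 Theorem 3.3 applies in the Euclidean norm without any knowledge of the sparsity pattern.
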